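# Exact Mean Square Stability Analysis for SGD Without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of stochastic gradient descent (SGD) near a minimum is usually studied through a quadratic model of the loss. For this model, Mulayoff and Michaeli found the exact mean square stability threshold $\eta^*_{\mathrm{var}}$. Existing stability criteria for the actual iterates assume a nondegenerate minimum, and they involve other thresholds. We prove that $\eta^*_{\mathrm{var}}$ is the exact threshold for local mean square stability of the actual iterates at every interpolating minimum of real analytic losses. The Hessian may be singular, and the set of minima need not be a manifold. Below the threshold, SGD started at distance $\varepsilon$ stays nearby and converges with probability $1-O(\varepsilon^{2+\delta})$. The same holds with momentum, under the corresponding linear condition. The threshold is also sharp for stability in probability: given per-sample Hessians with a singular mean and any larger step size, we construct polynomial losses with these Hessians for which mini-batch SGD escapes almost surely. The main tool is a geometric theorem. Every finite family of analytic functions satisfies a logarithmic Euler identity along the gradient of a common potential.

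## 1 Introduction

An optimizer can settle only at minima that are stable for its step size, so stability constrains which models training can produce. For SGD, this idea was developed by Wu et al. (2018) and Ma and Ying (2021), who studied moments of the linearized iterates. Mulayoff and Michaeli (2024) obtained the mean square threshold $\eta^*_{\mathrm{var}}$ in closed form, and Cai et al. (2026) extended their formula to momentum. What these results imply for the algorithm itself has been unclear. For positive definite per-sample Hessians, Mulayoff and Stich (2026) proved nonlinear stability when *every* batch is stable, and showed that one unstable batch can make the moments diverge. On a nondegenerate manifold of minima, Chemnitz and Engel (2024) showed that convergence is decided by a Lyapunov exponent. Neither criterion is the mean square one. Neither covers degenerate minima, such as those of a matrix factorization with excess rank.

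In this paper, we remove the linearization from the theorem of Mulayoff and Michaeli. We assume only that each per-sample loss is analytic and has a local minimum at the point under study. Below $\eta^*_{\mathrm{var}}$, we bound the largest excursion of the whole trajectory and the accumulated loss, and we prove convergence. Above it, local mean square stability always fails.

We then show that the second moment is forced even if one cares only about typical runs. At a singular minimum, $\eta^*_{\mathrm{var}}$ is the exact boundary of the step sizes for which the Hessians guarantee stability in probability. Beyond it, SGD can escape with probability one while its linearization converges with probability one.

**Contributions.**

- We prove that $\eta^*_{\mathrm{var}}$ is the local mean square threshold of nonlinear SGD at every analytic interpolating minimum (Thm. 3).
- We prove almost sure escape above the threshold, for suitable losses with arbitrary prescribed Hessians of singular mean (Thm. 4 and Cor. 5).
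- We extend the stability result to heavy ball and Nesterov momentum (Thm. 6).
- We construct a potential that replaces the squared distance to the minimum for arbitrary analytic functions (Thm. 7).

## 2 Background: Linearized dynamics

Let $\mathcal L=\frac1n\sum_{i=1}^n\ell_i$, where $\ell_i:\mathbb R^d\to\mathbb R$ are differentiable. SGD with step size $\eta>0$ is the iteration

$$\theta_{t+1}=\theta_t-\eta\nabla\hat{\mathcal L}_t(\theta_t),\qquad \hat{\mathcal L}_t=\frac1B\sum_{i\in\mathfrak B_t}\ell_i. \tag{1}$$

The batches $\mathfrak B_t$ are independent, uniformly random subsets of $[n]$ of size $B$. The initial point is deterministic.

**Definition 1 (Analytic interpolating minima).** A point $\theta^*$ is an *analytic interpolating minimum* if every $\ell_i$ is real analytic near $\theta^*$ and has a local minimum there. We normalize $\ell_i(\theta^*)=0$.

Every perfect fit of a network with analytic activations under the square loss is of this kind. Put $H_i=\nabla^2\ell_i(\theta^*)$, and let $H$ and $\hat H_t$ be the averages of the $H_i$ over $[n]$ and over $\mathfrak B_t$. These matrices are positive semi-definite (PSD) and vanish on $\ker H$. The *linearized dynamics* are

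$$\theta_{t+1}-\theta^*=(I-\eta\hat H_t)(\theta_t-\theta^*). \tag{2}$$

With $p=\frac{n-B}{B(n-1)}$, define

$$\mathbf C=\tfrac12(H\otimes I+I\otimes H),\qquad \mathbf D=(1-p)H\otimes H+\frac pn\sum_{i=1}^nH_i\otimes H_i,\qquad \eta^*_{\mathrm{var}}=\frac{2}{\lambda_{\max}(\mathbf C^\dagger\mathbf D)},$$

where $\eta^*_{\mathrm{var}}=\infty$ if $H=0$. We use the following results.

**Theorem 2 (Mulayoff and Michaeli, 2024).** Consider (2) with PSD matrices $H_i$.

1. If $0<\eta<\eta^*_{\mathrm{var}}$, then $\mathbb E\|\theta_t-\theta^*\|^2\to0$ whenever $\theta_0-\theta^*\in\operatorname{range}H$.
2. If $\eta>\eta^*_{\mathrm{var}}$, then $\mathbb E\|\theta_t-\theta^*\|^2$ is unbounded for some $\theta_0$.
3. The self-adjoint map $\Sigma\mapsto\mathbb E[(I-\eta\hat H_t)\Sigma(I-\eta\hat H_t)]$ has a nonzero PSD eigenvector whose eigenvalue is its spectral radius.

## 3 Stability of the nonlinear dynamics

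Stability is a local property, so we cap distances at a fixed radius $R$. Some localization is unavoidable. Mulayoff and Stich (2026) give quartic losses for which rare runs make the uncapped moments diverge at step sizes below $\eta^*_{\mathrm{var}}$.

### 3.1 Interpolating minima

Our main result concerns the iteration (1) itself (see proof in App. B).

**Theorem 3 (Mean square stability without linearization).** Let $\theta^*$ be an analytic interpolating minimum, and write $\varepsilon=\|\theta_0-\theta^*\|$. If $0<\eta<\eta^*_{\mathrm{var}}$, there are $R,C,\delta>0$ such that the following hold whenever $\varepsilon\le R$. Here $\tau=\inf\{t:\|\theta_t-\theta^*\|>R\}$.

1. For all $0<r\le R$,
$$\mathbb P\Big(\sup_t\|\theta_t-\theta^*\|>r\Big)\le C\Big(\frac\varepsilon r\Big)^{2+\delta},\qquad\text{and}\qquad \mathbb E\Big[\sup_t\min\{\|\theta_t-\theta^*\|,R\}^2\Big]\le C\varepsilon^2.$$
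2. $\mathbb E\big[\sum_{t<\tau}\mathcal L(\theta_t)\big]\le C\varepsilon^2$.
3. Almost surely on $\{\tau=\infty\}$, the iterates converge to an analytic interpolating minimum.

Conversely, if $\eta>\eta^*_{\mathrm{var}}$, then for every $R>0$,

$$\limsup_{\theta_0\to\theta^*}\ \varepsilon^{-2}\sup_t\mathbb E\big[\min\{\|\theta_t-\theta^*\|,R\}^2\big]=\infty. \tag{3}$$

The constants depend on the losses, on $\eta$ and on $B$. For quadratic losses, rescaling allows $R=\infty$. The theorem then gives back the first two statements of Thm. 2, with the supremum over time now inside the expectation. For general losses the iterates also move along $\ker H$, and the theorem controls this motion. The second statement is a bound familiar from convex problems, obtained here without convexity or a Polyak–Łojasiewicz inequality.

The single value $\eta=\eta^*_{\mathrm{var}}$ is left out because the Hessians do not decide it in general. If all samples have the loss $x^2/2\pm x^4/4$, then $\eta^*_{\mathrm{var}}=2$, and at this step size $x_{t+1}=-x_t\mp2x_t^3$. One sign is unstable and the other is stable (cf. Mulayoff and Stich, 2026).

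### 3.2 Escape above the threshold

Call $\theta^*$ *stable in probability* if, for every $r>0$, $\mathbb P(\sup_t\|\theta_t-\theta^*\|>r)\to0$ as $\theta_0\to\theta^*$. For the linearized dynamics this property can persist well beyond $\eta^*_{\mathrm{var}}$. At a singular minimum, terms of arbitrarily high order can remove that entire extra range (see proof in App. D).

**Theorem 4 (Almost sure escape).** Let $H_1,\dots,H_n$ be PSD matrices with a singular mean $H$. Let $B<n$, $\eta>\eta^*_{\mathrm{var}}$, and let $N\ge1$ be an integer. There are nonnegative polynomials $\ell_i$ and a radius $R>0$ such that

1. $\ell_i(\theta)=\frac12\theta^{\mathrm T}H_i\theta+O(\|\theta\|^{2N+2})$ as $\theta\to0$, and the origin is the unique global minimum of $\mathcal L$;
2. from every $\theta_0\notin\operatorname{range}H$, SGD almost surely reaches a point with $\|\theta_t\|>R$.

Together, the two theorems give the following.

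**Corollary 5 (Exact threshold in probability).** Fix PSD matrices $H_i$ with a singular mean, a batch size $B<n$, and a step size $\eta\ne\eta^*_{\mathrm{var}}$. Every analytic interpolating minimum with Hessians $H_i$ is stable in probability if and only if $\eta<\eta^*_{\mathrm{var}}$.

The corollary concerns what the Hessians can guarantee. A particular loss, such as the quadratic one, may remain stable in probability at larger step sizes.

The intuition for the exponent two is as follows. Slow motion along a flat direction keeps injecting gradient noise into the sharp directions. For analytic losses, the squares of the noise amplitudes are summable. For any $q<2$, a sufficiently flat loss makes their $q$th powers non-summable.

### 3.3 Momentum

For $0\le\beta<1$ and $\nu\in\mathbb R$, consider

$$m_{t+1}=\beta m_t-\eta\nabla\hat{\mathcal L}_t(\theta_t+\nu m_t),\qquad\theta_{t+1}=\theta_t+m_{t+1}. \tag{4}$$

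Heavy ball corresponds to $\nu=0$, Nesterov momentum to $\nu=\beta$, and SGD to $\beta=\nu=0$. Write $X_t=(\theta_t-\theta^*,m_t)$. We call (4) *linearly stable* if, after each $\ell_i$ is replaced by its quadratic model, $\mathbb E\|X_t\|^2\to0$ for every $X_0\in(\operatorname{range}H)^2$. This condition depends on the losses only through their Hessians. It again suffices for the actual iterates (see proof in App. B).

**Theorem 6 (Stability with momentum).** If (4) is linearly stable at an analytic interpolating minimum, then statements 1–3 of Thm. 3 hold for (4), with $\varepsilon=\|X_0\|$.

### 3.4 Derivation of the stability result

The directions in $\operatorname{range}H$ are controlled by the linear theory. The difficulty lies in the flat directions. For a convex loss one would use the squared distance to the minimum, because $\langle\theta-\theta^*,\nabla\mathcal L\rangle\ge\mathcal L$. In a curved valley this inner product can be negative. The loss itself is not an adequate substitute, since the noise can outweigh its decrease $\|\nabla\mathcal L\|^2$.

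We therefore construct a replacement for the squared distance. For a scalar or vector $w$, let

$$\Lambda(w)=w\log(1/\|w\|),\qquad\Lambda(0)=0.$$

**Theorem 7 (Logarithmic Euler identity).** Let $h_1,\dots,h_k$ be real analytic near $0\in\mathbb R^d$. There are a constant $C$ and a $C^1$ function $V$ on a ball around the origin such that, on this ball,

1. $\big|V(y)-\frac14\Lambda(\|y\|^2)\big|\le C\|y\|^2$;
2. $\|\nabla V(y)-\nabla V(y')\|\le C\Lambda(\|y-y'\|)$;
3. $\big|\langle\nabla V(y),\nabla h_j(y)\rangle-\Lambda(h_j(y))\big|\le C|h_j(y)|$ for every $j$.

For monomials, the gradient field $(\Lambda(y_1),\dots,\Lambda(y_d))$ satisfies the third statement with no error, whatever the exponents. In general, we decompose space into cells on which the functions behave like monomials, and correct $V$ along one submanifold at a time (see proof in App. C). The logarithm is what makes this possible. Each correction costs $O(|h_j|)$, which is negligible next to $\Lambda(h_j)$ when $h_j$ is small.

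To prove Thm. 3, we split the iterate into a slow point $z$ on a manifold tangent to $\ker H$ and a fast displacement $u$. Linear stability provides a quadratic Lyapunov function $Q(u)$. We show that for small $a>0$, the function $V(z)+a\Lambda(Q(u))$ decreases in expectation by a multiple of $\Lambda(\mathcal L(z)+\|u\|^2)$.

## 4 Example

Take $n=2$, $B=1$ and

$$\ell_1=\tfrac12x^2+\tfrac12y^2(x-1.7y^8)^2,\qquad \ell_2=\tfrac32x^2+\tfrac12y^2(x-0.1y^8)^2.$$

The Hessians at the origin are $\operatorname{diag}(1,0)$ and $\operatorname{diag}(3,0)$. The second sample is linearly unstable for $\eta>2/3$, the threshold of gradient descent is $1$, and $\eta^*_{\mathrm{var}}=0.8$. Theorem 3 gives stability for all $0<\eta<0.8$.

At $\eta=0.9$, the linearized dynamics multiply $x$ by $0.1$ or by $-1.7$ with equal probability. Hence $\mathbb E|x_t|=0.9^t|x_0|$, and the linearized iterates converge both in $L^1$ and almost surely. The actual iterates nevertheless leave a fixed ball with probability one from every start with $y_0\neq0$. This is the construction of App. D with $\mu=1.45$, $\mu'=1.4$, $K=3$, $a=3/4$, $N=1$ and $k=4$.

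## 5 Related work

The linear theory was developed by Wu et al. (2018), Ma and Ying (2021), and Mulayoff and Michaeli (2024). Andreyev et al. (2026) studied the effect of momentum. Cai et al. (2026) gave an exact criterion with momentum, which allows indefinite curvature samples with a positive definite mean. Ziyin et al. (2023) advocated stability in probability and Lyapunov exponents. The formula for $\eta^*_{\mathrm{var}}$ is an input to the present work. Our contribution is its validity and sharpness for the nonlinear iteration.

The closest nonlinear results are those of Mulayoff and Stich (2026) and Chemnitz and Engel (2024). The former bound uncapped expectations, which is why their condition involves the worst batch. The latter assume that the gradients of the model outputs are linearly independent at the minima, as holds for generic labels. Under this and further regularity assumptions, a negative Lyapunov exponent suffices, which is a weaker requirement than $\eta<\eta^*_{\mathrm{var}}$. Section 4 shows that a negative exponent does not ensure stability at degenerate minima. Other analyses of nonlinear SGD use strong convexity (Lee et al., 2026), Polyak–Łojasiewicz conditions (Bassily et al., 2018; An and Lu, 2023), or vanishing step sizes (Dereich and Kassing, 2021). For gradient flow, stability of analytic minima is due to Absil and Kurdyka (2006), who also showed that $C^\infty$ smoothness is not enough.

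Several ideas in our proofs come from earlier work. Inequalities resembling the third statement of Thm. 7, with a squared distance in place of $V$, appear as *assumptions* in Hardt et al. (2018) and Liu et al. (2023). Extending a vector field from lower to higher strata is the method of Lipschitz stratification (Mostowski, 1985; Parusiński, 1994), recently applied to subgradient descent by Chzhen and Schechtman (2026). Our nested convex sets of admissible vectors are inspired by Fefferman (2005). The slow manifold is the "ravine" of Davis et al. (2024), and the change of variables for momentum is standard (Ghadimi et al., 2015). Proving escape through powers and logarithms of distances is in the spirit of Baxendale and Stroock (1988).

## 6 Conclusion

The mean square threshold of the quadratic model governs SGD itself at every analytic interpolating minimum. At singular minima, it is also the best threshold for stability in probability that the Hessians can provide. We have not treated non-interpolating minima, and the escape theorem is proved only without momentum. The constants come from subanalytic geometry and are not explicit.

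## Appendix A. Notations and the function $\Lambda$

We take $\theta^*=0$. The relations $a\lesssim b$ and $a=O(b)$ involve constants that do not depend on the points or on the batch, and $a\asymp b$ means $a\lesssim b\lesssim a$. A superscript $+$ on a variable denotes its value after one step. In one-step estimates, $\mathbb E$ is the expectation over the current batch.

We use three properties of $\Lambda$.

**(P1)** On $[0,1/e]$, $\Lambda$ is increasing, concave and subadditive. Also $\Lambda(ab)=a\Lambda(b)+b\Lambda(a)$. Thus, for $a,b\geq0$ tending to zero, $a\lesssim b$ implies $\Lambda(a)\lesssim\Lambda(b)$, and $a=o(b)$ implies $\Lambda(a)=o(\Lambda(b))$. Moreover, $b=o(\Lambda(b))$ and $\Lambda(b^2)=2b\Lambda(b)$.

**(P2)** For small vectors, $\|\Lambda(w)-\Lambda(w')\|\lesssim\Lambda(r)$, where $r=\|w-w'\|$. If $\|w\|\le2r$, bound the two terms separately. Otherwise $\|D\Lambda\|\le1+\log(1/r)$ on the segment from $w$ to $w'$.

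**(P3)** For every vector $w$, $(\Lambda(w_1),\dots,\Lambda(w_d))=\Lambda(w)+O(\|w\|)$. This holds because $|w_i|\log(\|w\|/|w_i|)\le\|w\|$.

## Appendix B. Proofs of Theorems 3 and 6

We prove Thm. 6 using Thm. 7, and deduce Thm. 3 in App. B.5. Unless stated otherwise, $o(\cdot)$ refers to the limit $X=(\theta,m)\to0$.

### B.1 Slow and fast variables

Let $P$ and $P_0$ be the orthogonal projections onto $\operatorname{range}H$ and $\ker H$. If $\ell$ is any average of the $\ell_i$, then near the origin

$$\|\nabla\ell(\theta)\|^2\lesssim\ell(\theta),\qquad\|P_0\nabla\ell(\theta)\|^2\lesssim\|\theta\|\,\ell(\theta). \tag{5}$$

To see this, take $J\in\{I,P_0\}$, and let $b>0$ bound $\|J\nabla^2\ell\|$ on the ball of radius $2\|\theta\|$. The vector $w=J\nabla\ell(\theta)$ has norm at most $b\|\theta\|$. Hence $0\le\ell(\theta-w/b)\le\ell(\theta)-\|w\|^2/(2b)$. We may take $b=O(1)$ for $J=I$ and $b=O(\|\theta\|)$ for $J=P_0$.

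By the implicit function theorem, $\mathcal M=\{z:P\nabla\mathcal L(z)=0\}$ is an analytic manifold near the origin, with tangent space $\ker H$ there. Its nearest point projection $\Pi$ is analytic near the origin. For $z\in\mathcal M$, $D\Pi(z)$ is the orthogonal projection onto $T_z\mathcal M$. In particular, $D\Pi(0)=P_0$.

Set $\gamma=\eta/(1-\beta)$, $\kappa=\nu-\beta/(1-\beta)$ and $\zeta=\theta+\frac\beta{1-\beta}m$. Then (4) reads

$$\zeta^+=\zeta-\gamma g,\qquad m^+=\beta m-\eta g,\qquad g=\nabla\hat{\mathcal L}(\zeta+\kappa m).$$

Define

$$z=\Pi(\zeta),\quad x=P(\zeta-z),\quad u=(x,m),\quad e=\zeta+\kappa m-z,\quad f=\mathcal L(z),\quad S=\|u\|^2+f.$$

Since $D\Pi(z)(\zeta-z)=0$, we have $\|P_0(\zeta-z)\|=o(\|\zeta-z\|)$. Therefore $\|\zeta-z\|+\|e\|\lesssim\|u\|$, $\|X\|\asymp\|z\|+\|u\|$ and $S\lesssim\|X\|^2$.

Taylor expansion at $z$ and (5) give $\mathcal L(\theta)+\mathcal L(z+e)\lesssim S$. Applying (5) at $z+e$ gives $\|g\|\lesssim\sqrt S$ and $\|P_0g\|=o(\sqrt S)$. Consequently,

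$$z^+-z=-\gamma D\Pi(\zeta)g+O(S),\qquad\|z^+-z\|=o(\sqrt S). \tag{6}$$

### B.2 The fast variable

Expanding $g$ at $z$ and using $\hat H=\hat HP$, we get $g=\hat H(x+\kappa m)+O(\sqrt f)+o(\|u\|)$. With (6), this gives

$$u^+=\mathcal Au+O(\sqrt f)+o(\|u\|),\qquad \mathcal A(x,m)=\big(x-\gamma\hat H(x+\kappa m),\ \beta m-\eta\hat H(x+\kappa m)\big). \tag{7}$$

On $(\operatorname{range}H)^2$, the map $\mathcal A$ is the linearized iteration in the coordinates $(\zeta,m)$. It multiplies the remaining component $P_0m$ by $\beta$. By linear stability and finite dimension, some fixed number of steps at least halves the second moment from every starting point. Hence

$$Q(u)=\sum_{t\ge0}\mathbb E\|\mathcal A_{t-1}\cdots\mathcal A_0u\|^2$$

is a finite quadratic form, with $Q(u)\ge\|u\|^2$ and $\mathbb EQ(\mathcal Au)=Q(u)-\|u\|^2$. By (7) and Young's inequality, there are $\lambda\in(0,1)$ and $C_1\ge1$ such that near the origin

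$$\mathbb EQ(u^+)\le\lambda Q(u)+C_1f. \tag{8}$$

Jensen's inequality and (P1) now give

$$\mathbb E\Lambda(Q(u^+))\le(\lambda+o(1))\Lambda(Q(u))+C_1\Lambda(f). \tag{9}$$

### B.3 The slow variable

Apply Thm. 7 to the functions $\ell_i$ and $\mathcal L$, and to all coordinates of $\nabla\ell_i$, $\nabla\mathcal L$ and $P\nabla\mathcal L$. Put $v=\nabla V(z)$.

The coordinates of $P\nabla\mathcal L$ vanish at $z$, so their derivatives along $v$ vanish too. Thus $v\in T_z\mathcal M$, and $D\Pi(\zeta)^{\mathrm T}v=v+O(\|u\|)$. By the second statement of Thm. 7, (6) and (P1),

$$V(z^+)-V(z)=\langle v,z^+-z\rangle+O\big(\Lambda(\|z^+-z\|^2)\big)=-\gamma\langle v,g\rangle+o(\Lambda(S)). \tag{10}$$

For $\ell\in\{\ell_1,\dots,\ell_n,\mathcal L\}$, the third statement of Thm. 7 gives $\|\nabla^2\ell(z)v\|\lesssim\Lambda(\|\nabla\ell(z)\|)$. It follows that

$$\begin{aligned}\langle v,\nabla\ell(z+e)\rangle&=\langle v,\nabla\ell(z)\rangle+\langle\nabla^2\ell(z)v,e\rangle+O(S)\\&=\Lambda(\ell(z))+O\big(\sqrt S\,\Lambda(\|\nabla\ell(z)\|)\big)+O(S).\end{aligned} \tag{11}$$

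For $\ell=\ell_i$, the right side is $O(\Lambda(S))$ by (5). For $\ell=\mathcal L$, we have $\nabla\mathcal L(z)=P_0\nabla\mathcal L(z)$, whose norm is $o(\sqrt f)$ by (5). In that case the right side is $\Lambda(f)+o(\Lambda(S))$. Substituting into (10),

$$|V(z^+)-V(z)|\lesssim\Lambda(S),\qquad\mathbb EV(z^+)-V(z)=-\gamma\Lambda(f)+o(\Lambda(S)). \tag{12}$$

### B.4 Proof of Theorem 6

Let $W=V(z)+a\Lambda(Q(u))$ with $a=\gamma/(2C_1)$. The first statement of Thm. 7 gives $W\asymp\Lambda(\|X\|^2)$, and so $\Lambda(S)\lesssim W$. Note that $Q(u^+)\lesssim S$ by (7), and that $\Lambda(S)\le\Lambda(f)+\Lambda(Q(u))$. Hence (9) and (12) yield, near the origin and for some $c>0$,

$$\mathbb EW^+\le W-c\Lambda(S),\qquad|W^+-W|\lesssim\Lambda(S). \tag{13}$$

For $s\ge-1$ and $0<\delta<1$, we have $(1+s)^{1+\delta}\le(1+s)(1+\delta s)$. Take $s=(W^+-W)/W$, the case $W=0$ being trivial. For a sufficiently small fixed $\delta$ and some $c'>0$,

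$$\mathbb E(W^+)^{1+\delta}-W^{1+\delta}\le W^\delta\big(-c\Lambda(S)+\delta\,O(\Lambda(S)^2/W)\big)\le-c'\Lambda(S)^{1+\delta}. \tag{14}$$

Choose $R$ so small that these estimates hold for $\|X\|\le3R$. This covers every $X_t$ with $t<\tau$, because $m_t=\theta_t-\theta_{t-1}$ for $t\geq1$. Thus $W_{t\wedge\tau}$ and $W_{t\wedge\tau}^{1+\delta}$ are nonnegative supermartingales. We may assume $\varepsilon>0$.

**First statement.** The tail bound is trivial for $r\le\varepsilon$. For $\varepsilon<r\le R$, the maximal inequality gives

$$\mathbb P\Big(\sup_t\|\theta_t\|>r\Big)\lesssim\Big(\frac{\Lambda(\varepsilon^2)}{\Lambda(r^2)}\Big)^{1+\delta}\le\Big(\frac\varepsilon r\Big)^{2+2\delta}\Big(1+\log\frac r\varepsilon\Big)^{1+\delta}\lesssim\Big(\frac\varepsilon r\Big)^{2+\delta}.$$

Integrating the tail probability against $2r\,dr$ on $[0,R]$ gives the mean square bound.

**Second statement.** Summing (13) and (14) gives

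$$\mathbb E\sum_{t<\tau}\Lambda(S_t)\lesssim\Lambda(\varepsilon^2),\qquad\mathbb E\sum_{t<\tau}\Lambda(S_t)^{1+\delta}\lesssim\Lambda(\varepsilon^2)^{1+\delta}.$$

Treating the cases $S\le\varepsilon$ and $S>\varepsilon$ separately, we find

$$S\le\frac{\Lambda(S)}{\log(1/\varepsilon)}+\varepsilon^{-\delta}\Lambda(S)^{1+\delta}.$$

Therefore $\mathbb E\sum_{t<\tau}S_t\lesssim\varepsilon^2$. The statement follows from $\mathcal L(\theta_t)\lesssim S_t$.

**Third statement.** Nearby minima may have Hessians of larger rank, so we need the following lemma.

**Lemma 8.** If (4) is linearly stable for PSD matrices $H_i$, it is linearly stable for all PSD matrices $H_i'$ sufficiently close to them.

*Proof.* Here $o(\cdot)$ refers to $H_i'\to H_i$. Let $P_0'$ be the spectral projection of $H'$ for its $\dim\ker H$ smallest eigenvalues. Then $P_0'=P_0+o(1)$ and $\|P_0'H'\|=o(1)$.

Run the linearized iteration with the matrices $H_i'$. Put $z=P_0'\zeta$ and $f=z^{\mathrm T}H'z$, and define $u,e,S$ by the formulas of App. B.1. As before, $\|e\|\lesssim\|u\|$. From $0\preceq\hat H'\preceq nH'$ we get

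$$\|(\hat H')^{1/2}z\|^2\le nf,\qquad\|P_0'(\hat H')^{1/2}\|=o(1).$$

Since $g=\hat H'(z+e)$, it follows that $\|z^+-z\|=\gamma\|P_0'g\|=o(\sqrt S)$, and that (7) holds with the original $\mathcal A$. Hence (8) holds too. Moreover, $\|H'z\|=o(\sqrt f)$, so

$$\mathbb E\|z^+\|^2-\|z\|^2=-2\gamma z^{\mathrm T}H'(z+e)+o(S)=-2\gamma f+o(S).$$

Thus $\|z\|^2+aQ(u)$ decreases in expectation by a positive multiple of $S$, and $\sum_t\mathbb ES_t<\infty$. On $(\operatorname{range}H')^2$ the quadratic form $S$ is positive definite, since $S=0$ forces $m=0$ and $\zeta=z\in\ker H'$. ∎

Let $Z=\{\theta:\|\theta\|\le R,\ \mathcal L(\theta)=0\}$. If $R$ is small, each $\theta'\in Z$ is an analytic interpolating minimum, and it is linearly stable by Lemma 8.

Fix $r>0$, and let $\mathcal E_r$ be the event $\limsup_{s,t\to\infty}\|\theta_s-\theta_t\|\le2r$. By the first statement applied at $\theta'$, each point $(\theta',0)$ has an open neighborhood from which $\mathcal E_r$ has probability at least $1/2$.

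Almost surely on $\{\tau=\infty\}$ we have $S_t\to0$. Then $X_t$ approaches the compact set $Z\times\{0\}$ and eventually stays in the union of these neighborhoods. By the Markov property, $\mathbb P(\mathcal E_r\mid X_0,\dots,X_t)\ge1/2$ for all large $t$. Lévy's zero–one law shows that $\mathcal E_r$ occurs almost surely on $\{\tau=\infty\}$. Taking $r=1,\frac12,\frac13,\dots$ proves that $\theta_t$ converges to a point of $Z$. ∎

### B.5 Proof of Theorem 3

Take $\beta=\nu=0$. If $0<\eta<\eta^*_{\mathrm{var}}$, then (4) is linearly stable by Thm. 2. Theorem 6 with $m_0=0$ gives statements 1–3.

If $\eta>\eta^*_{\mathrm{var}}$, choose a unit vector $w_0$ whose linearized trajectory $w_t$ has unbounded second moment. Start (1) at $\varepsilon w_0$. For fixed $t$, the chain rule gives $\theta_t/\varepsilon\to w_t$ as $\varepsilon\to0$, along each of the finitely many batch sequences. So the left side of (3) is at least $\mathbb E\|w_t\|^2$ for every $t$. ∎

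## Appendix C. Proof of Theorem 7

### C.1 Subanalytic preliminaries

*Definable* means globally subanalytic. A function that is analytic near a closed cube becomes definable when restricted to the cube and extended by zero. We extend partially defined functions by zero without comment.

We use the following standard facts (van den Dries and Miller, 1996). Definability is preserved by first-order constructions, including closures, distances and derivatives. Finitely many definable sets and functions admit a compatible finite partition into definable $C^p$ manifolds on which the functions are $C^p$. A nonempty definable set $A$ satisfies $\dim(\bar A\setminus A)<\dim A$.

We also need two deeper results.

**(F1) Preparation** (Parusiński, 1994; Lion and Rolin, 1997; see also Cluckers and Miller, 2011). Take finitely many definable functions $h(x,t)$ on a definable subset of $\mathbb R^p\times\mathbb R$. That subset has a finite partition into definable cells. Each cell is either a graph $\{x\in A,\ t=\xi(x)\}$ or a band $\{x\in A,\ \xi_-(x)<t<\xi_+(x)\}$, where infinite endpoints are allowed. Each band has a definable *center* $\xi:A\to\mathbb R$, with $t\ne\xi(x)$ on the band, such that every $h$ has the form

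$$h=a(x)|t-\xi(x)|^{r}\,U\big(b_1(x)|t-\xi(x)|^{r_1},\dots,b_l(x)|t-\xi(x)|^{r_l}\big). \tag{15}$$

Here $a,b_i$ are definable, the exponents are rational, and the arguments of $U$ are bounded. The function $U$ is analytic and nonvanishing near the closure of their range.

**(F2) Sheets** (Kurdyka, 1992). For $1\le j\le d$, a *$j$-sheet* is a bounded set that, in some orthonormal coordinates, is the graph of a definable $C^1$ map $\phi:\Omega\to\mathbb R^{d-j}$ with $\Omega\subset\mathbb R^j$ open and $D\phi$ bounded. A bounded definable set of dimension at most $j$ is a union of finitely many $j$-sheets and a definable set of dimension less than $j$.

**Lemma 9.** For a definable $h:\mathbb R^j\to\mathbb R$, there is a nonempty closed definable set $Z$ of dimension less than $j$, off which $h$ is $C^1$ and $\|\nabla h\|\lesssim|h|/\operatorname{dist}(\cdot,Z)$.

*Proof.* On a band, (15) gives $|\partial_th|\lesssim|h|/|t-\xi(x)|$. Apply (F1) with each coordinate in the role of $t$. Let $Z$ be the closure of the union of the origin, the graph cells, the graphs of the centers, and the set where $h$ is not $C^1$. ∎

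### C.2 Admissible vectors

A *system* $\mathcal H$ on $\mathbb R^p$ is a finite partition of $\mathbb R^p$ into definable $C^1$ submanifolds, called *pieces*, together with finitely many definable functions that are $C^1$ on each piece. For $y$ in a piece $N$, define the closed convex set

$$\Gamma_{\mathcal H}(y;C)=\big\{v\in T_yN:\ |D_vh(y)-\Lambda(h(y))|\le C|h(y)|\ \text{ for all }h\in\mathcal H\big\},$$

where derivatives are taken along $N$.

We write $v\in\Gamma_{\mathcal H}(y)+O(r)$ if $v$ lies within distance $Cr$ of $\Gamma_{\mathcal H}(y;C)$, for a constant $C$ independent of the points involved. We omit $O(r)$ when $r=0$. In an implication between two such statements, the constant in the conclusion may depend on the constant in the hypothesis.

A *refinement* subdivides the pieces and adds functions. It can only shrink $\Gamma_{\mathcal H}(y;C)$. Any system can be refined so that it contains prescribed definable functions, and so that prescribed definable sets are unions of pieces.

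**Lemma 10 (Lifting).** For every system $\mathcal H$ on $\mathbb R^{p+1}$ there is a system $\mathcal H'$ on $\mathbb R^p$ with the following property. If $v\in\Gamma_{\mathcal H'}(x)$, then for every $t$ there is $s$ with $(v,s)\in\Gamma_{\mathcal H}(x,t)$.

*Proof.* Apply (F1) on each piece of $\mathcal H$. Choose $\mathcal H'$ so that every base $A$ is a union of pieces. Include in it all the functions $a$, $b_i$, $\xi$, the finite endpoints $\xi_\pm$, and, for graph cells, the functions $h(x,\xi(x))$.

Let $N'$ be the piece containing $x$. The part over $N'$ of the cell containing $(x,t)$ is a $C^1$ manifold inside a piece of $\mathcal H$. We choose $(v,s)$ tangent to it.

On a graph cell, take $s=D_v\xi$. The required inequalities are then those of the functions $h(x,\xi(x))$.

On a band, every $s$ gives a tangent vector. Take $s=D_v\xi+\Lambda(t-\xi(x))$. Along $(v,s)$, the derivative of a monomial $q=a(x)|t-\xi(x)|^r$ is

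$$|t-\xi|^r\big(\Lambda(a)+O(|a|)\big)+rq\log\frac1{|t-\xi|}=\Lambda(q)+O(|q|).$$

In particular, bounded monomials have bounded derivatives. So the factor $U$ in (15) has a bounded derivative. Since $|U|$ is bounded above and away from zero, the derivative of $h=qU$ is $U\Lambda(q)+O(|q|)=\Lambda(h)+O(|h|)$. ∎

**Lemma 11 (Transport).** Every system $\mathcal H$ on $\mathbb R^d$ has a refinement $\mathcal H^\sharp$ such that, for all $z,y\in\mathbb R^d$,

$$v\in\Gamma_{\mathcal H^\sharp}(z)\quad\Longrightarrow\quad v+\Lambda(y-z)\in\Gamma_{\mathcal H}(y)+O(\|y-z\|).$$

*Proof.* Form a system on the pairs $(z,y)$. Its pieces are $\mathbb R^d\times N$ for the pieces $N$ of $\mathcal H$. Its functions are $h(y)$ for $h\in\mathcal H$, and the differences $y_i-z_i$. Apply Lemma 10 $d$ times to eliminate $y$. Let $\mathcal H^\sharp$ be a common refinement of the resulting system and $\mathcal H$.

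A vector $v\in\Gamma_{\mathcal H^\sharp}(z)$ lifts to a pair $(v,w)$ with $w\in\Gamma_{\mathcal H}(y)$ and $w_i-v_i=\Lambda(y_i-z_i)+O(|y_i-z_i|)$. Now use (P3). ∎

### C.3 Correcting the potential along a sheet

Call a closed definable set $F\ni0$ *solvable* if the following holds for every system $\mathcal H$. On some ball around the origin, there is a $C^1$ function $V$ that satisfies the first two statements of Thm. 7 and

$$\nabla V(y)\in\Gamma_{\mathcal H}(y)+O(\operatorname{dist}(y,F)). \tag{16}$$

Solvability depends only on the part of $F$ near the origin, and it passes to closed definable subsets containing the origin. Our goal is to show that $\mathbb R^d$ is solvable. Put

$$\psi(s)=\int_0^s\Lambda(t)\,dt=\tfrac14\Lambda(s^2)+\tfrac14s^2.$$

**Lemma 12.** Let $M$ be a $j$-sheet, and let $F\ni0$ be closed and definable. Suppose that $F\cup E$ is solvable for every closed definable $E$ of dimension less than $j$. Then $F\cup\bar M$ is solvable.

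*Proof.* We shrink the ball around the origin whenever needed.

**Step 1: A tubular neighborhood.** Write $M$ as the graph of $\phi$ over $\Omega$. For a closed definable $Z\supset\partial\Omega$ of dimension less than $j$, put $\hat Z=\bar M\cap(Z\times\mathbb R^{d-j})$. This set is closed, contains $\bar M\setminus M$, and has dimension less than $j$. Lifting the segment from $x\in\Omega$ to a nearest point of $Z$ shows that

$$\operatorname{dist}\big((x,\phi(x)),\hat Z\big)\lesssim\operatorname{dist}(x,Z). \tag{17}$$

Apply Lemma 9 to the entries of $D\phi$ and $D^2\phi$. We obtain such a set $Z_0$, off which $\phi$ is $C^3$ and $\|D^i\phi\|\lesssim\operatorname{dist}(\cdot,Z_0)^{1-i}$ for $i=1,2,3$. Set $E_0=\hat Z_0$.

Rescale space around a point $z\in M\setminus E_0$ by the factor $1/\operatorname{dist}(z,E_0)$. By (17), in a ball of fixed radius, $M$ becomes a graph with uniform $C^3$ bounds. The tubular neighborhood theorem therefore gives $c_0\in(0,1)$ with the following property. On the open definable set

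$$T=\{y:\operatorname{dist}(y,M)<c_0\operatorname{dist}(y,E_0)\},$$

the nearest point projection $\pi$ onto $M$ is well defined, definable and $C^2$, and

$$\|D\pi(y)\|\lesssim1,\qquad\|D^2\pi(y)\|\lesssim1/\operatorname{dist}(y,E_0). \tag{18}$$

The matrix $D\pi$ is symmetric, because $\pi$ is the gradient of $\frac12\|y\|^2-\frac12\operatorname{dist}(y,M)^2$. For $z\in M\cap T$, $D\pi(z)$ is the orthogonal projection onto $T_zM$. When $j=d$, we simply have $T=M\setminus E_0$ and $\pi(y)=y$.

**Step 2: Choice of systems.** Given $\mathcal H$, choose three successive refinements.

- $\mathcal H_1$ refines $\mathcal H$, has $T$ as a union of pieces, and contains the entries of $D\pi$.
- $\mathcal H_2$ refines $\mathcal H_1^\sharp$ and has $M$ as a union of pieces.
- $\mathcal H_3=\mathcal H_2^\sharp$.

Write $\Gamma_i=\Gamma_{\mathcal H_i}$, so that $\Gamma_3\subset\Gamma_2\subset\Gamma_1\subset\Gamma_{\mathcal H}$. For $z\in M$ we have $\Gamma_2(z)\subset T_zM$. Since the entries of $D\pi$ are bounded,

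$$\|D^2\pi(y)[w,\cdot]\|\lesssim1\qquad\text{for }y\in T,\ w\in\Gamma_1(y). \tag{19}$$

Enlarge $Z_0$ by the sets that Lemma 9 assigns to the functions $h(x,\phi(x))$, $h\in\mathcal H_2$. Also add the closures of the projections of those pieces of $\mathcal H_2$ in $M$ that have dimension less than $j$. Call the result $Z$, and put $E=\hat Z\supset E_0$. At each $z\in M\setminus E$, the piece of $\mathcal H_2$ has tangent space $T_zM$. By (17),

$$|D_wh(z)|\lesssim\frac{|h(z)|\,\|w\|}{\operatorname{dist}(z,E)}\qquad\text{for }w\in T_zM,\ h\in\mathcal H_2. \tag{20}$$

Put $G=F\cup E$, $\rho(y)=\operatorname{dist}(y,G)$ and $s(y)=\operatorname{dist}(y,M)$. Note that $\rho(y)\le\|y\|$. Since $G$ is solvable, there is a function $V$ that satisfies the first two statements of Thm. 7 and

$$\nabla V(y)\in\Gamma_3(y)+O(\rho(y)). \tag{21}$$

**Step 3: A better potential near $M$.** Fix a small $0<c\le\min\{c_0,1/4\}$, and let $T'=\{s<c\rho\}\subset T$. For $y\in T'$ write $z=\pi(y)$. Along the segment from $z$ to $y$, $\rho$ is comparable to $\rho(y)$. On $T'$ define

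$$\tilde V(y)=V(z)+\psi(s(y)),\qquad\text{so that}\qquad\nabla\tilde V(y)=D\pi(y)\nabla V(z)+\Lambda(y-z). \tag{22}$$

Let $v=D\pi(z)\nabla V(z)$. By (21), $v$ is a vector of $\Gamma_2(z)$ plus a tangent vector of length $O(\rho)$. By (20), the second summand only enlarges the constant in $\Gamma_2$. Hence

$$v\in\Gamma_2(z),\qquad\|v-\nabla V(z)\|\lesssim\rho. \tag{23}$$

Let $w=D\pi(y)\nabla V(z)$, which lies in $T_zM$. Differentiate the identity $D\pi(\pi(y))(y-\pi(y))=0$ in the direction $\nabla V(z)$. This gives $(I-K)w=v$, where $K=D^2\pi(z)[\cdot,y-z]$. By (18), $\|K\|\le1/2$ if $c$ is small. By (19) at $z$, $\|Kv\|\lesssim s$. Thus $\|w-v\|\le2\|Kv\|\lesssim s$. Lemma 11 and (23) now give

$$\nabla\tilde V(y)=v+\Lambda(y-z)+O(s)\in\Gamma_1(y)+O(s). \tag{24}$$

**Step 4: Comparison with $V$.** We claim that on $T'$,

$$|\tilde V-V|\lesssim\rho^2,\qquad\|\nabla\tilde V-\nabla V\|\lesssim\Lambda(\rho). \tag{25}$$

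Let $y_t=z+t(y-z)$ for $0\le t\le1$. Apply (21) at $y_t$, and transport from $y_t$ to $z$ by Lemma 11. This gives

$$\nabla V(y_t)-\Lambda(y_t-z)\in\Gamma_2(z)+O(\rho)\subset T_zM+O(\rho).$$

Take the inner product with $y-z$, which is orthogonal to $T_zM$, and integrate over $t$. The result is $V(y)-V(z)=\psi(s)+O(\rho s)$, which proves the first bound. The second follows from (23), (24) and $\|\nabla V(y)-\nabla V(z)\|\lesssim\Lambda(s)$.

Next, suppose that a segment $[y,y']\subset T'$ has length $r\le c\rho(y)/10$. We claim that

$$\|\nabla\tilde V(y)-\nabla\tilde V(y')\|\lesssim\Lambda(r). \tag{26}$$

In (22), the changes of $\nabla V(\pi(\cdot))$ and of $\Lambda(\cdot-\pi(\cdot))$ along the segment are $O(\Lambda(r))$. This follows from (18), (P2) and the modulus of continuity of $\nabla V$. It remains to bound $(D\pi(y')-D\pi(y))\nabla V(z)$. At every point $y''$ of the segment,

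$$\nabla V(z)=\nabla V(y'')+O(\Lambda(\rho))\in\Gamma_1(y'')+O(\Lambda(\rho)).$$

By (18) and (19), $\|D^2\pi(y'')[\nabla V(z),\cdot]\|\lesssim1+\log(1/\rho)$. Integrating along the segment gives $O(r\log(1/\rho))=O(\Lambda(r))$, which proves (26).

**Step 5: Gluing.** Choose a smooth $\chi:\mathbb R^d\setminus G\to[0,1]$ with

$$\chi=1\ \text{ where }s\le c\rho/4,\qquad\chi=0\ \text{ where }s\ge c\rho/2,\qquad\|D^i\chi\|\lesssim\rho^{-i}\quad(i=1,2).$$

To obtain it, take a Whitney partition of unity of $\mathbb R^d\setminus G$ whose supports have diameter at most $c\rho/100$, and sum the members whose supports meet $\{s\le c\rho/4\}$.

Let $\Delta=\chi\cdot(\tilde V-V)$, extended by zero, and put $V_1=V+\Delta$. By (25), $|\Delta|\lesssim\rho^2$ and $\|\nabla\Delta\|\lesssim\Lambda(\rho)$. So $\Delta$ is $C^1$, with $\nabla\Delta=0$ on $G$. Since $\rho\le\|y\|$, $V_1$ satisfies the first statement of Thm. 7.

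For the second statement, let $r=\|y-y'\|$. If $r\ge c\rho(y)/10$, then $\rho(y)+\rho(y')\lesssim r$, and both gradients of $\Delta$ are $O(\Lambda(r))$. Otherwise, either both gradients vanish or $[y,y']\subset T'$. In the latter case, the product rule, (25) and (26) give

$$\|\nabla\Delta(y)-\nabla\Delta(y')\|\lesssim\Lambda(r)+\frac r\rho\Lambda(\rho)+r\lesssim\Lambda(r).$$

Finally, we check (16) for $V_1$. On $G$, it follows from (21). Where $s<c\rho/4$, we have $V_1=\tilde V$, and (24) applies. At the remaining points $\rho\lesssim s$, and

$$\nabla V_1=(1-\chi)\nabla V+\chi\nabla\tilde V+(\tilde V-V)\nabla\chi\in\Gamma_1(y)+O(\rho),$$

by (21), (24), (25) and convexity. In all cases the error is $O(\min\{\rho,s\})$. Since $\min\{\rho,s\}\le\operatorname{dist}(y,F\cup\bar M)$, the lemma follows. ∎

### C.4 Induction on the dimension

We show by induction on $j$ that every closed definable set $F\ni0$ of dimension at most $j$ is solvable.

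If $j=0$, then $F$ is finite, so $\operatorname{dist}(y,F)=\|y\|$ near the origin. Take $V(y)=\psi(\|y\|)$, whose gradient is $\Lambda(y)$. The first two statements of Thm. 7 follow from the formula for $\psi$ and (P2). A system has finitely many functions, so $0\in\Gamma_{\mathcal H^\sharp}(0;C)$ for large $C$. Lemma 11 then gives $\Lambda(y)\in\Gamma_{\mathcal H}(y)+O(\|y\|)$, which is (16).

Let $j\ge1$. We may assume that $F$ is bounded. By (F2), $F\subset F_0\cup\bar M_1\cup\dots\cup\bar M_l$, where the $M_i$ are $j$-sheets and $F_0\ni0$ is closed and definable of dimension less than $j$. Put $F_i=F_{i-1}\cup\bar M_i$.

We claim that $F_i\cup E$ is solvable for every closed definable $E$ of dimension less than $j$. For $i=0$, this is the induction hypothesis on $j$. The step from $i-1$ to $i$ is Lemma 12, applied to $F_{i-1}\cup E$ and $M_i$. Hence $F_l$ is solvable, and so is its subset $F$.

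For $j=d$, we conclude that $\mathbb R^d$ is solvable. Take a system that contains the restrictions of $h_1,\dots,h_k$ to a small closed cube. Then (16) reads $\nabla V(y)\in\Gamma_{\mathcal H}(y;C)$ for all $y$ near the origin. This gives the third statement of Thm. 7. ∎

## Appendix D. Proof of Theorem 4

**The unstable subspace.** Let $A=I-\eta\hat H$. By Thm. 2, there is a nonzero PSD matrix $\Sigma$ with $\mathbb E[A\Sigma A]=\mu\Sigma$, where $\mu$ is the spectral radius of this map. We have $\mu>1$, since otherwise the powers of this self-adjoint map, and hence all second moments, would be bounded.

Put $q(w)=w^{\mathrm T}\Sigma w$, so that $\mathbb Eq(Aw)=\mu q(w)$. This identity shows that every realization of $A$ preserves $\ker\Sigma$. By symmetry, it also preserves $Y=\operatorname{range}\Sigma$. If $w\in\ker H$, then $Aw=w$, which forces $q(w)=0$. Thus $Y\perp\ker H$. Let $x$ and $y$ denote the orthogonal projections of $\theta$ onto $Y$ and $\ker H$. On $Y$ we have $q(x)\asymp\|x\|^2$.

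**The noise directions.** For $c_1,\dots,c_n\in Y$, let $\hat c$ be their average over the batch. The condition $\mathbb E[A\Sigma\hat c]=0$ consists of $\dim Y$ linear equations in $n\dim Y$ unknowns. Since $n\ge2$, it has a nonzero solution.

For this solution, $\hat c$ is not identically zero. Otherwise, because $B<n$, exchanging one element of a batch would show that all $c_i$ are equal, and hence zero. Scale the solution so that $\mathbb Eq(\hat c)=\mu$. Then there is a constant $K_0$ such that, for all $x\in Y$, $\sigma\in\mathbb R$ and all batches,

$$\mathbb Eq(Ax+\sigma\hat c)=\mu\big(q(x)+\sigma^2\big),\qquad q(Ax+\sigma\hat c)\le K_0\big(q(x)+\sigma^2\big). \tag{27}$$

Fix $\mu'\in(1,\mu)$ and $K>K_0$. Choose $a\in(0,1)$ so close to one that $\mu'K^{a-1}=1+2b$ with $b>0$. Then choose an integer $k$ with $k>a(N+k)$.

**First statement.** Define

$$\ell_i(\theta)=\tfrac12\theta^{\mathrm T}H_i\theta+\tfrac12\|y\|^{2N}\big\|x-\|y\|^{2k}c_i\big\|^2.$$

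These are nonnegative polynomials, and the second term is $O(\|\theta\|^{2N+2})$. If $\mathcal L(\theta)=0$, then $\theta\in\ker H$, so $x=0$ and $\theta=y$. Since some $c_i$ is nonzero, $y=0$.

**Second statement.** Put $\sigma=\eta\|y\|^{2N+2k}$ and $\Theta=q(x)+\sigma^2$. One step of SGD gives

$$x^+=Ax+\sigma\hat c-\eta\|y\|^{2N}x,\qquad y^+=(1-\eta\xi)y,$$

where $\xi$ is the batch average of

$$N\|y\|^{2N-2}\big\|x-\|y\|^{2k}c_i\big\|^2-2k\|y\|^{2N+2k-2}\big\langle x-\|y\|^{2k}c_i,\,c_i\big\rangle.$$

By (27), near the origin we have $\mathbb Eq(x^+)\ge\mu'\Theta$ and $q(x^+)\le K\Theta$. For $y\neq0$, it follows that

$$\mathbb E\,q(x^+)^a\ge(K\Theta)^{a-1}\,\mathbb Eq(x^+)\ge(1+2b)\Theta^a.$$

On the other hand, $|\xi|\lesssim\|x\|^2+\|y\|^{4k}=o(\Theta^a)$ as $\theta\to0$, because $a<1$ and $k>a(N+k)$. Choose $R$ so small that, for $\|\theta\|\le R$, the preceding bounds hold and $2\eta|\xi|\le\min\{1,b\Theta^a\}$. Then $y\ne0$ implies $y^+\neq0$ and $\log\|y^+\|\ge\log\|y\|-b\Theta^a$. Thus $J=q(x)^a+\log\|y\|$ satisfies

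$$\mathbb EJ^+-J\ge b\Theta^a\ge b\sigma^{2a}. \tag{28}$$

Let $\theta_0\notin\operatorname{range}H$, so that $y_0\ne0$. Let $\tau$ be the first time at which $\|\theta_t\|>R$. A single step from the ball stays in a bounded set, so $J_{t\wedge\tau}$ is a submartingale that is bounded above. It therefore converges almost surely to a finite limit.

Summing (28) also gives $\mathbb E\sum_{t<\tau}\sigma_t^{2a}<\infty$. Almost surely on $\{\tau=\infty\}$, this forces $y_t\to0$ and hence $J_t\to-\infty$. That contradicts the finiteness of the limit, so $\mathbb P(\tau=\infty)=0$. ∎
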